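\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\wh}{\widehat}
\newcommand{\es}{e_{\mathrm{stat}}}
\newcommand{\ed}{e_{\mathrm{disc}}}

\title{Continuous-Time LQR from a Single Off-Policy Batch:\\
Minimax Rates under Arbitrary Stiffness}
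\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a continuous-time linear--quadratic
regulator from $n$ off-policy transitions of length $h$. For a large discount
$\beta$, Yao and Zhu proved that their one-batch policy iteration has gain
error $O(\beta^{-1}((nh)^{-1/2}+h))$. The best $h$ gives gain error $n^{-1/3}$
and excess cost $n^{-2/3}$. Their constants, and the discount they require,
grow with the norm of the state matrix $A$.

We prove stability, quadratic convergence and accuracy bounds for every
$\beta\ge0$, with constants that do not depend on $\|A\|$. It suffices that
the numerical range of $A$ lies near a sector of the left half-plane, so modes
may be arbitrarily faster than the sampling rate. The analysis covers their
algorithm and a variant that multiplies all observed increments by one
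correction matrix. When $\beta h\le1$, matching lower bounds show that this
variant is minimax optimal in $n$, $h$, $\beta$ and the confidence level. At
the best $h$, the optimal gain error and excess cost are $n^{-1/2}$ and
$n^{-1}$ for bounded drifts, $(n\log n)^{-1/3}$ and $(n\log n)^{-3/4}$ for
drifts with a symmetric stiff part, and $n^{-1/3}$ and $n^{-3/4}$ for
sectorial drifts.
\end{abstract}

\section{Introduction}

Many systems controlled by linear--quadratic regulation (LQR) are stiff.
Thermal models, electrical networks and heavily damped structures have slow
modes together with modes that decay between two consecutive observations.
Sampled data reveal little about the fast modes, yet the optimal
continuous-time gain depends on them. Faster sampling resolves more modes, but
it makes each transition less informative about the slow ones.

There are two main ways to target the continuous-time optimum from such data.
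The first identifies the dynamics. \citet{ZLZ} take the matrix logarithm of an
estimated transition matrix and obtain the optimal parameter error
$(nh)^{-1/2}$, with no discretization bias. They require $h\|A\|\le1/15$, so
every mode must be resolved. Some restriction is unavoidable for
identification, since different drifts can have the same sampled law
\citep{Phillips}.

The second way inserts observed increments into the continuous-time
evaluation equation. This is the PhiBE approach of \citet{Zhu} and
\citet{ZZZ}, who also define approximations of order $q$ from actions held for
$q$ intervals. \citet{YZYZ} give a local finite-sample analysis of one-batch
PhiBE policy iteration. The closest work to ours is that of \citet{YZ} on LQR.
For sufficiently large $\beta$, they prove that all iterates of their
algorithm, PhiBE-PI, are stabilizing, that they converge quadratically, and
that with high probability
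\begin{equation}\label{eq:YZ}
\|K_N-K^\star\|_F\le\frac C\beta
\Bigl(2^{-2^{N-1}}+\frac1{\sqrt{nh}}+h\Bigr).
\end{equation}
They note that a similar bound holds at each fixed $\beta>0$, with implicit
constants. They give no lower bound, and their constants grow with $\|A\|$.

We keep their data model and remove the dependence on $\|A\|$. Three
difficulties arise. First, the estimated drift can be arbitrarily far from the
true drift, so perturbation theory in the drift coefficients is unavailable.
Second, the greedy map need not be a contraction at small discounts. Its
robustness is known for a fixed system \citep{PBJ}, but we need bounds over an
unbounded family. Third, a correction of high order amplifies the noise in the
fast modes. We therefore ask: \textbf{What is the best accuracy attainable
from one batch when the sampling interval does not resolve all modes, and can
policy iteration attain it at every discount?}

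We compare evaluation operators through their resolvents. Approximation of
analytic semigroups and their resolvents at rates independent of the norm of
the generator is well established \citep{GT,Castillo}, and \citet{Kostic} use
resolvents to learn Markov generators. The present paper contributes the
following.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Guarantees uniform in discount and stiffness.}
Theorem~\ref{thm:fixed} gives stability, quadratic convergence and gain
accuracy with constants independent of $\beta\ge0$ and $\|A\|$. For the
unmodified PhiBE-PI it contains the guarantees of \citet{YZ}, and it replaces
$h/\beta$ in \eqref{eq:YZ} by $h\min\{1,\|A\|/(1+\beta)\}$.

\item \textbf{Smaller discretization error from the same batch.}
A correction of order $q\ge2$ reduces the discretization error to
$h/(1+\log q)$ in the gain, and to the \emph{cube} of this quantity in the
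cost (Theorem~\ref{thm:sample}).

\item \textbf{Matching lower bounds.}
Theorem~\ref{thm:minimax} determines the minimax gain error and excess cost on
three nested classes of drifts, including the logarithmic factors.
Table~\ref{tab} lists the resulting rates.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Rates at the best interval $h\le h_0$, for fixed discount and
confidence. The last three rows are minimax rates. At a fixed discount, the
rates for bounded drifts are also what identification as in \citet{ZLZ} gives.
To our knowledge, the last two rows are new.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
State matrix & Gain error & Excess cost\\
\midrule
Bounded, large $\beta$ \citep{YZ} & $n^{-1/3}$ & $n^{-2/3}$\\
\midrule
Bounded & $n^{-1/2}$ & $n^{-1}$\\
Symmetric stiff part, any norm & $(n\log n)^{-1/3}$ & $(n\log n)^{-3/4}$\\
Sectorial, any norm & $n^{-1/3}$ & $n^{-3/4}$\\
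\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Algorithm}

\subsection{Stiff systems and sampled data}

The state $X_t\in\mathbb R^d$ and the input $u_t\in\mathbb R^m$ obey
\[
dX_t=(AX_t+Bu_t)\,dt+\Gamma\,dW_t,
\]
where $W_t$ is a standard Brownian motion in $\mathbb R^d$ and $A,B,\Gamma$
are unknown. The running cost is $x^\top Qx+u^\top Ru$, with $Q\succeq0$ and
$R\succ0$, and the discount rate is $\beta\ge0$. We call the feedback $u=-Kx$
\emph{stabilizing} if $F_K=A-BK-\beta I/2$ is Hurwitz. Its value matrix
$\Pi_K$ then solves
\[
\cL_K\Pi_K=Q+K^\top RK,\qquad \cL_KU:=-F_K^\top U-UF_K.
\]
Let $\Pi^\star$ be the stabilizing Riccati solution and let
$K^\star=R^{-1}B^\top\Pi^\star$. The \emph{excess cost} is
\[
\cJ(K)=\tr(\Pi_K-\Pi^\star),
\]
with $\cJ(K)=\infty$ if $K$ is not stabilizing. For $\beta>0$, the expected
discounted cost gap is $\tr(\Omega(\Pi_K-\Pi^\star))$, where
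$\Omega=\E X_0X_0^\top+\Gamma\Gamma^\top/\beta$. It lies between
$\lambda_{\min}(\Omega)\cJ(K)$ and $\|\Omega\|\cJ(K)$. Here $\|\cdot\|$ is the
spectral norm. For linear maps between matrix spaces, it denotes the norm
induced by the Frobenius norm $\|\cdot\|_F$.

\paragraph{Data model.}
As in \citet{YZ}, the pairs $z_i=(X_i,u_i)$, $1\le i\le n$, are i.i.d.\ with
law $\mu$. The successor $X_i'$ results from holding $u_i$ for time $h$,
starting at $X_i$, with independent noise. Thus
\begin{equation}\label{eq:data}
v_i:=\frac{X_i'-X_i}h=\bar AX_i+\bar Bu_i+\zeta_i,\qquad
\bar A=\frac{e^{hA}-I}h,\quad \bar B=\frac1h\int_0^he^{tA}B\,dt,
\end{equation}
where $\zeta_i$ is centered Gaussian with covariance
$h^{-2}\int_0^he^{tA}\Gamma\Gamma^\top e^{tA^\top}dt$. The features are
$\Phi_i=(1,\operatorname{svec}(z_iz_i^\top))$, where $\operatorname{svec}$ is
the isometric vectorization of symmetric matrices. Their Gram matrix is
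$\wh G=n^{-1}\sum_i\Phi_i\Phi_i^\top$.

Let $W(A)=\{x^*Ax:x\in\mathbb C^d,\ \|x\|=1\}$ be the numerical range, and let
\[
\Sigma_\kappa=\{z\in\mathbb C:\re z\le0,\ |\im z|\le\kappa|\re z|\}.
\]

\begin{assumption}[Dynamics, initialization, and data]\label{ass}
The following hold for some $\kappa\ge0$ and $\ell\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item \emph{Dynamics.} Every point of $W(A)$ is within distance $\ell$ of
$\Sigma_\kappa$. The matrices $B,\Gamma,Q,R,R^{-1}$ have norm at most $\ell$.
\item \emph{Initialization and detectability.} The initial gain $K_0$ is
stabilizing, and $\|K_0\|,\|\Pi_{K_0}\|\le\ell$. Some $0\preceq Z\preceq\ell I$
satisfies $A^\top Z+ZA-\beta Z\preceq\ell Q-I$.
\item \emph{Coverage.} $\|\Phi_i\|\le\ell$ and
$\E\Phi_i\Phi_i^\top\succeq I/\ell$.
\end{enumerate}
\end{assumption}

Part (i) places no bound on $\|A\|$. With $\kappa=0$ it admits any symmetric
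negative semidefinite matrix plus a perturbation of norm at most $\ell$.
Examples are reaction--diffusion networks of arbitrary diffusivity and
mass--spring chains of arbitrary damping. With $\kappa>0$ the fast modes may
also oscillate.

Part (ii) quantifies the usual hypotheses. Testing its inequality on
eigenvectors shows that $(Q^{1/2},A-\beta I/2)$ is detectable, so $\Pi^\star$
exists. Conversely, suppose $F=A-\beta I/2-LQ^{1/2}$ is Hurwitz. The solution
of $F^\top Z+ZF=-2I$ then satisfies the inequality once $\ell\ge\|ZL\|^2$.
Part (ii) persists when $\beta$ increases. Hence any problem that meets the
assumptions of \citet{YZ} at one discount meets Assumption~\ref{ass} at that
discount and all larger ones, with $\kappa=0$ and a single $\ell$.

\subsection{Corrected increments}

Fix an order $q\ge1$ and put
\[
\psi_q(y)=\sum_{k=0}^{q-1}\frac{y^k}{k+1},\qquad H=1+\log q,\qquad
\tau=\frac hH.
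\]
We call $q$ \emph{admissible} if $q\le2$ or $\kappa=0$. Let $\widetilde A$ be
the coefficient of $X_i$ in the least-squares regression of $v_i$ on $z_i$. It
is well defined whenever $\wh G$ is invertible. Define
\[
D=-h\bar A,\quad \wh D=-h\widetilde A,\quad
\Psi=\psi_q(D),\quad \wh\Psi=\psi_q(\wh D),\quad
(A_q,B_q)=(\Psi\bar A,\Psi\bar B).
\]
The matrix $hA_q$ is the series for $\log(I-D)$ truncated after $q$ terms, and
$(A_q,B_q)$ is the order-$q$ PhiBE drift of \citet{ZZZ}. We estimate it from
one-step transitions by replacing each $v_i$ with $\wh\Psi v_i$.

\subsection{One-batch policy iteration of order $q$}

Let $M$ be a linear map from symmetric $d\times d$ matrices to symmetric
$(d+m)\times(d+m)$ matrices, with blocks $M_{xx},M_{ux},M_{uu}$. With
$S_K=[I;-K]$, evaluation and improvement under $M$ are
\begin{equation}\label{eq:PI}
\beta\Pi=S_K^\top\bigl(\diag(Q,R)+M(\Pi)\bigr)S_K,\qquad
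\cG_M(K)=\bigl(R+M_{uu}(\Pi)\bigr)^{-1}M_{ux}(\Pi).
\end{equation}
A drift $(A',B')$ defines a map $M[A',B']$ by
$z^\top M[A',B'](U)z=2x^\top U(A'x+B'u)$, where $z=(x,u)$. We write
$M_0=M[A,B]$ and $M_q=M[A_q,B_q]$. Under $M_0$, \eqref{eq:PI} is the iteration
of \citet{Kleinman}.

For responses $y_1,\dots,y_n$, let $\mathcal P(y_i)$ be the symmetric matrix
$\Theta$ in the least-squares fit $y_i\approx a+z_i^\top\Theta z_i$. The
empirical operator is
\[
\wh M(U)=\mathcal P\bigl(2X_i^\top U\wh\Psi v_i\bigr).
\]

\begin{algorithm}[One-batch PhiBE-PI of order $q$]\label{alg}
Compute $\wh\Psi$ and $\wh M$ from the batch. For $k=0,\dots,N-1$, set
$K_{k+1}=\cG_{\wh M}(K_k)$. Return $K_N$.
\end{algorithm}

For $q=1$ we have $\wh\Psi=I$, and this is exactly the algorithm of
\citet{YZ}. Their critic matrix is $-(\diag(Q,R)+\wh M(\Pi))/\beta$. The form
\eqref{eq:PI} also makes sense at $\beta=0$.

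\section{Convergence and Accuracy of Policy Iteration}

In this section the batch is fixed. Constants depend only on
$d,m,\ell,\kappa$, and $\lesssim$ and $\asymp$ hide such constants. In
particular, they do not depend on $\|A\|$, $\beta$, $h$ or $q$.

\subsection{Resolvent representation}

The distance $\|M_q-M_0\|$ is unbounded under Assumption~\ref{ass}. Policy
iteration, however, depends on $M$ only through a resolvent. Put $s_0=44\ell$
and $s=\beta+s_0\asymp1+\beta$. When the inverse exists, define
\[
T_M=(sI-M_{xx})^{-1},\qquad T_M^{ux}=M_{ux}T_M,\qquad T_M^{uu}=M_{uu}T_M.
\]
The substitution $\Pi=T_MY$ turns \eqref{eq:PI} into
\begin{equation}\label{eq:Y}
\begin{gathered}
(I-\cN_{M,K})Y=Q+K^\top RK,\qquad
\cG_M(K)=(R+T^{uu}_MY)^{-1}T_M^{ux}Y,\\
\cN_{M,K}Y:=s_0T_MY-K^\top T_M^{ux}Y-(T_M^{ux}Y)^\top K
+K^\top(T_M^{uu}Y)K.
\end{gathered}
\end{equation}
We therefore use the distance
\[
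\rho(M,M')=\|T_M-T_{M'}\|+\|T^{ux}_M-T^{ux}_{M'}\|+\|T^{uu}_M-T^{uu}_{M'}\|.
\]
The resolvents of $M_0,M_q,\wh M$ are abbreviated to $T,T_q,\wh T$.

The noise enters through $\widetilde A-\bar A$ and through the map
$\cE(U)=\mathcal P(2X_i^\top U\zeta_i)$, $U\in\mathbb R^{d\times d}$. Indeed,
\eqref{eq:data} gives
\begin{equation}\label{eq:split}
\wh M(U)=M[\wh\Psi\bar A,\wh\Psi\bar B](U)+\cE(U\wh\Psi).
\end{equation}
Let $\varepsilon=\max\{\|\cE\|,\|\widetilde A-\bar A\|\}$, and define
\begin{align*}
\es&=\frac\varepsilon{1+\beta}+
\begin{cases}0&\text{if }q\le2\text{ or }h\|A\|\le1/4,\\
\varepsilon h(1+qh)&\text{otherwise,}\end{cases}\\
\ed&=\min\Bigl\{\tau,\ \frac{(2h\|A\|)^q}{1+\beta}\Bigr\}.
\end{align*}
Appendix~\ref{app:res} shows that $\rho(\wh M,M_q)\lesssim\es$ and
$\rho(M_q,M_0)\lesssim\ed$.

\subsection{Convergence, gain accuracy, and cost}

\begin{theorem}[Fixed-batch policy iteration]\label{thm:fixed}
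There are positive constants $h_0\le1/(4\ell)$, $\varepsilon_0$ and $N_0$ such
that the following holds. Let Assumption~\ref{ass}(i)--(ii) hold, let
$\beta\ge0$ and $0<h\le h_0$, and let $q$ be admissible. Suppose that $\wh G$
is invertible and $\varepsilon(H+qh)\le\varepsilon_0$. Put
$\iota_N=2^{-2^{N-N_0}}$. Then Algorithm~\ref{alg} has these properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \emph{Stability and well-posedness.} Each evaluation has a unique
solution $\Pi$, and $R+\wh M_{uu}(\Pi)\succeq R/2$. Each $K_k$ is stabilizing
for both $(A,B)$ and $(A_q,B_q)$.
\item \emph{Quadratic convergence.} The gains converge to a fixed point
$\wh K$ of $\cG_{\wh M}$, and $d_k=\|K_k-\wh K\|_F$ satisfies
\[
d_{k+1}\lesssim\Bigl(\frac1{1+\beta}+\es\Bigr)d_k^2\qquad(k\ge0).
\]
\item \emph{Gain accuracy.} For all $N\ge1$,
\[
\|K_N-K^\star\|_F\lesssim\frac{\iota_N}{1+\beta}+\es+\ed.
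\]
\item \emph{Excess cost.} For all $N\ge1$,
$\cJ(K_N)\lesssim\|K_N-K^\star\|_F^2/(1+\beta)$. If $q\ge2$, then also
\[
\cJ(K_N)\lesssim\frac{\iota_N^2}{(1+\beta)^3}+\frac{\es^2}{1+\beta}+\tau^3.
\]
\end{enumerate}
If $\beta$ exceeds a suitable constant, one may take $N_0=1$.
\end{theorem}

For $q=1$ the proof uses only the norm of $\cE$ on symmetric matrices, which
is at most the operator error of \citet{YZ}. The case $q=1$, $\|A\|\le\ell$,
$\beta$ large therefore recovers their Theorem~1.

The cube in (iv) is smaller than the square of the gain error. For $q\ge2$,
the gain error of order $\tau$ lies in state directions that decay within time
about $\tau$, so it is paid for only over that time. The proof is in
Appendix~\ref{app:fixed}.

\section{Finite-Sample Control Guarantees}

Since $\varepsilon$ does not depend on the policy, one event covers all
iterates, as in \citet{YZ}. For $\delta\in(0,1/8]$, put
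\[
\nu=\frac n{\log(1/\delta)}.
\]

\begin{theorem}[Finite-sample gain accuracy and cost]\label{thm:sample}
There is a constant $c_1$ such that the following holds. Let
Assumption~\ref{ass} hold, let $\beta\ge0$ and $0<h\le h_0$, and let $q$ be
admissible with
\begin{equation}\label{eq:cond}
q\le\nu^{1/4},\qquad \nu h\ge c_1(1+\log q)^2.
\end{equation}
With probability at least $1-\delta$, Theorem~\ref{thm:fixed} applies and, for
all $N\ge1$,
\begin{equation}\label{eq:gain}
\|K_N-K^\star\|_F\lesssim
\frac1{1+\beta}\Bigl(\iota_N+\frac1{\sqrt{\nu h}}\Bigr)+\frac h{1+\log q}.
\end{equation}
If $q=2$, or if $q\ge2$ and $\beta h\le1$, then on the same event
\begin{equation}\label{eq:cost}
\cJ(K_N)\lesssim\frac1{(1+\beta)^3}\Bigl(\iota_N^2+\frac1{\nu h}\Bigr)
+\Bigl(\frac h{1+\log q}\Bigr)^3.
\end{equation}
If $h\|A\|\le1/4$ and $q\ge\log(\nu h)$, both bounds hold without their last
terms, for every $\beta\ge0$.
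\end{theorem}

The proof is in Appendix~\ref{app:sample}.

\begin{remark}[Choice of order]
The order $q=2$ needs no knowledge of $\kappa$. With $h\asymp n^{-1/4}$ it
gives excess cost $O(n^{-3/4})$. The order $q=1$ does not satisfy
\eqref{eq:cost}. For $A=-1$ and $B=Q=R=1$, its surrogate is the true system
slowed by the factor $\varphi=(1-e^{-h})/h$. Without noise it thus converges
to the optimal gain for discount $\beta/\varphi$, whose excess cost is of
order $h^2$ for fixed $\beta>0$.
\end{remark}

\section{Minimax Optimality}

Fix $Q$, $R$ and $\mu$ as in Assumption~\ref{ass}, and let $K_0=0$. Let
$\cC_\kappa$ be the set of triples $(A,B,\Gamma)$ that satisfy
Assumption~\ref{ass}, and let $\cC_{\rm bd}\subset\cC_0$ be the subset with
$\|A\|\le\ell$. The \emph{minimax gain error} on a class is the infimum of all
$x$ for which some estimator $K$, possibly randomized, has
$\Pr(\|K-K^\star\|_F>x)\le\delta$ throughout the class. The \emph{minimax
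excess cost} is defined likewise from $\cJ(K)$. Constants may now depend on $Q$
and $R$ as well.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $d\ge3$, and suppose that $Q$ is not a multiple of the identity. There is
a constant $c_2$ such that, for $h\le h_0$, $0\le\beta\le1/h$ and
$\nu h\ge c_2$, the minimax gain error and the minimax excess cost are of
exact order
\[
\frac1{(1+\beta)\sqrt{\nu h}}+\tau_\star
\qquad\text{and}\qquad
\frac1{(1+\beta)^3\,\nu h}+\tau_\star^3,
\]
respectively, where
\[
\tau_\star=0\ \text{ on }\cC_{\rm bd},\qquad
\tau_\star=\frac h{\log\nu}\ \text{ on }\cC_0,\qquad
\tau_\star=h\ \text{ on }\cC_\kappa\text{ for }\kappa>0.
\]
Algorithm~\ref{alg} attains both orders in $O(\log\log(\nu h))$ iterations.
For $\kappa>0$ it uses $q=2$. On $\cC_0$ and $\cC_{\rm bd}$ it uses the
largest $q$ allowed by \eqref{eq:cond}.
\end{theorem}

Minimizing over $c_2/\nu\le h\le h_0$ gives Table~\ref{tab}. The two nonzero
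values of $\tau_\star$ have different causes. For $\kappa>0$, modes of size
$1/h$ can be aliased. For $\kappa=0$, the sampled response of a mode stays
above the noise until its decay rate is of order $(\log\nu)/h$. The proof is
in Appendix~\ref{app:lower}.

\begin{remark}[The sector condition]\label{rem:sector}
Dissipativity cannot replace the sector condition. Under the hypotheses of
Theorem~\ref{thm:minimax}, there are two systems with $A+A^\top\preceq-2I$
whose batches have the same law and whose optimal gains differ by order
$1/(1+\beta)$. They are given at the end of Appendix~\ref{app:lower}.
\end{remark}

\section{Conclusion}

One-batch policy iteration needs neither a large discount nor a sampling
interval that resolves the fast modes. With one correction matrix, it attains
the minimax gain error and excess cost. Discretization error can be removed
for bounded drifts, while for stiff drifts every method incurs it.

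Several limitations remain. The constants depend on the dimension and are not
optimized, and $B$ must stay bounded as $A$ becomes stiff. For $q\ge2$ the
correction estimates $e^{hA}$, so the method is not strictly model-free. Orders
$q\ge3$ require knowing that $\kappa=0$. Finally, the lower bound $h/\log\nu$
uses the fact that $\Gamma$ is unknown. The other lower bounds hold with
$\Gamma=I$ known.

\appendix

\section{Resolvent Estimates}\label{app:res}

In this appendix, Assumption~\ref{ass}(i) holds, $q$ is admissible, and
$\ell h\le1/4$. The letters $c,C$ denote positive constants that may change
from line to line. Since $\re W(A)\le\ell$, we have
$\|e^{tA}\|\le e^{\ell t}$, and hence $\|\bar B\|\lesssim1$.

\subsection{Scalar estimates}

Put $y(w)=1-e^{-w}$ and
\[
g(w)=y(w)\psi_q(y(w))=\sum_{k=1}^q\frac{y(w)^k}k.
\]
Since $y'=1-y$, we have $g(0)=0$ and $g'=1-y^q$. With $w=-h\lambda$, define the
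entire functions
\[
r(\lambda)=\frac{g(w)}w-1=-\int_0^1y(tw)^q\,dt,\qquad
a(\lambda)=-\frac{g(w)}h=\lambda(1+r(\lambda)).
\]
Then $D=y(-hA)$, $A_q=a(A)$ and $B_q=(I+r(A))B$. Write
$[\lambda]=\min\{|\lambda|,1/\tau\}$, so that $h[\lambda]=\min\{|w|,H\}$.

\begin{lemma}\label{lem:scalar}
For $\lambda\in W(A)$ and $y=y(-h\lambda)$:
\begin{enumerate}[label=(\alph*),nosep]
\item $|y|^k\le9$ for $0\le k\le q$, $\ |y|\lesssim h[\lambda]$, and
$|\psi_q(y)|\lesssim1+h[\lambda]$;
\item $\re\lambda\le2\ell-c|\lambda|$ and $\re a(\lambda)\le11\ell-c[\lambda]$;
\item $|r(\lambda)|\le(2h|\lambda|)^q$ and
$|r(\lambda)|\lesssim(\tau[\lambda])^{\min\{q,2\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\mathcal W=\{w:\operatorname{dist}(-w,\Sigma_\kappa)\le\ell h\}$.
This set is convex and contains $0$ and $-hW(A)$. On it $\re w\ge-1/4$, so
$|y(w)|\le\min\{2|w|,3\}$. If $\kappa=0$, then also $|\im w|\le1/4$, and with
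$x=\re w$,
\begin{equation}\label{eq:contr}
|y(w)|^2=1-e^{-x}\bigl(2\cos(\im w)-e^{-x}\bigr)\le1-\tfrac12e^{-x}.
\end{equation}

(a) The first two claims follow from these bounds. Consequently $|g'|\le10$ on
$\mathcal W$, and $|g(w)|\le10\min\{|w|,H\}$. If $|y|\le1/2$, then
$|\psi_q(y)|\le2$. Otherwise $|\psi_q(y)|\le2|g(w)|$.

(b) On $\Sigma_\kappa$ we have $\re z\le-|z|/\sqrt{1+\kappa^2}$, which gives
the first claim. For the second, we first show that
\begin{equation}\label{eq:coercive}
\re g(w)\ge c\min\{|w|,H\}\qquad\text{for }w\in-\Sigma_\kappa.
\end{equation}
Put $\zeta=e^{-w}$. For $q=1$ and $q=2$, $\re g(w)$ equals
\[
1-\re\zeta\qquad\text{and}\qquad(1-\re\zeta)^2+\tfrac12(1-|\zeta|^2),
\]
respectively. (The second identity expresses the A-stability of the
second-order backward difference formula; cf.\ \citealp{Dahlquist}.) Both are
at least $(1-e^{-\re w})/2\gtrsim\min\{|w|,2\}$. For $q\ge3$ we have
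$\kappa=0$, so $w\ge0$. Here $g'\ge0$ on $[0,\infty)$, and for $0\le t\le H$,
\[
g'(t)\ge1-\Bigl(1-\frac1{eq}\Bigr)^q\ge1-e^{-1/e}.
\]
This proves \eqref{eq:coercive}, and we may take $c\le1$. Since $g$ is
$10$-Lipschitz on $\mathcal W$, it follows that
$\re g(w)\ge c\min\{|w|,H\}-11\ell h$ on $\mathcal W$. Divide by $-h$.

(c) The first claim follows from the integral formula for $r$. For the second,
it suffices to show that
$|y(w)|^q\lesssim\min\{1,|w|/H\}^{\min\{q,2\}}$ on $\mathcal W$. This is clear
if $q\le2$ or $|w|\ge H/2$. In the remaining case $\kappa=0$ and
$e^{-x}\ge(eq)^{-1/2}$, so \eqref{eq:contr} gives
\[
|y(w)|^q\le4|w|^2\exp\Bigl(-\frac{q-2}{4\sqrt{eq}}\Bigr)
\lesssim\frac{|w|^2}{H^2}.\qedhere
\]
\end{proof}

\subsection{Discretization error}

Let $f(\lambda,\xi)$ be holomorphic near $W(A)\times W(A)$. Substituting the
commuting maps $U\mapsto A^\top U$ for $\lambda$ and $U\mapsto UA$ for $\xi$
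defines a linear map $f\{A\}$ on $d\times d$ matrices. We call $f$ its
\emph{symbol}. Products of symbols correspond to compositions. Since
$W(A^\top)=W(A)$, Theorem~3.1 of \citet{CK}, the bivariate form of the theorem
of \citet{CP}, states that
\begin{equation}\label{eq:CK}
\|f\{A\}\|\le(1+\sqrt2)^2\max_{W(A)\times W(A)}|f|.
\end{equation}
Write $\mathsf R_PU=UP$. The maps $T$ and $T_q$ are inverses of Lyapunov
operators. We let them act on all $d\times d$ matrices, where they commute with
transposition.

\begin{lemma}\label{lem:disc}
The resolvents $T,T_q$ exist, and $\rho(M_q,M_0)\lesssim\ed$. Moreover
$\|B_q\|\lesssim1$, $\|D^k\|\lesssim1$ for $k\le q$, and
\begin{equation}\label{eq:smooth}
\|T\|+\|T_q\|\lesssim\frac1s,\quad
\|\mathsf R_\Psi T_q\|\lesssim\frac1s+h,\quad
\|\mathsf R_DT_q\|\lesssim h,\quad
\|T\mathsf R_{sI-A}\|\lesssim1.
\end{equation}
If $q\ge2$, then for symmetric $Y$,
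\begin{equation}\label{eq:second}
\|T(T_q-T)Y\|_F+\bigl\|(T_q^{ux}Y-T^{ux}Y)(sI-A)^{-1}\bigr\|_F
\lesssim\tau^2\|Y\|_F.
\end{equation}
\end{lemma}

\begin{proof}
Put $p_0=s-\lambda-\xi$ and $p_q=s-a(\lambda)-a(\xi)$. Since $s\ge44\ell$,
Lemma~\ref{lem:scalar}(b) gives, on $W(A)\times W(A)$,
\[
|p_0|\gtrsim s+|\lambda|+|\xi|,\qquad |p_q|\gtrsim s+[\lambda]+[\xi],\qquad
|s-\xi|\gtrsim s+|\xi|.
\]
So $T$ and $T_q$ exist, with symbols $1/p_0$ and $1/p_q$. The bounds on $B_q$
and $D^k$, and \eqref{eq:smooth}, follow from \eqref{eq:CK} and
Lemma~\ref{lem:scalar}(a),(c).

Next, $T_q^{uu}=T^{uu}=0$, $\ T_q-T=f_1\{A\}$, and
$T_q^{ux}Y-T^{ux}Y=B^\top f_2\{A\}Y$, where
\[
f_1=\frac1{p_q}-\frac1{p_0}=\frac{\lambda r(\lambda)+\xi r(\xi)}{p_0p_q},\qquad
f_2=\frac{1+r(\lambda)}{p_q}-\frac1{p_0}
=\frac{(s-\xi)r(\lambda)+\xi r(\xi)}{p_0p_q}.
\]
With $\bar r=|r(\lambda)|+|r(\xi)|$, we obtain
\[
|f_1|+|f_2|\lesssim\frac{\bar r}{|p_q|},\qquad
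\Bigl|\frac{f_1}{p_0}\Bigr|+\Bigl|\frac{f_2}{s-\xi}\Bigr|
\lesssim\frac{\bar r}{|p_0p_q|}.
\]
By Lemma~\ref{lem:scalar}(c), $\bar r\lesssim\tau|p_q|$ and
$\bar r\le2(2h\|A\|)^q$. So the first ratio is $O(\ed)$. If $q\ge2$, then
$\bar r\lesssim\tau^2([\lambda]^2+[\xi]^2)\lesssim\tau^2|p_0p_q|$, so the
second ratio is $O(\tau^2)$. Apply \eqref{eq:CK}.
\end{proof}

\subsection{Estimation error}

\begin{lemma}\label{lem:noise}
If $\varepsilon(H+qh)$ is below a sufficiently small constant, then $\wh T$
exists and $\rho(\wh M,M_q)\lesssim\es$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Perturbation of the correction matrix.}
Let $E=\widetilde A-\bar A$, so that $\wh D=D-hE$. Expanding the power and
using Lemma~\ref{lem:disc} gives
$\|\wh D^k\|\le C(1+Ch\varepsilon)^k\lesssim1$ for $k\le q$. In the identity
$\wh D^k-D^k=-h\sum_{i=0}^{k-1}D^iE\wh D^{k-1-i}$, separate the term $i=0$.
This yields
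\begin{gather*}
\wh\Psi-\Psi=-h(EP_1+DP_2),\\
P_1=\sum_{k=1}^{q-1}\frac{\wh D^{k-1}}{k+1},\qquad
P_2=\sum_{k=2}^{q-1}\frac1{k+1}\sum_{i=1}^{k-1}D^{i-1}E\wh D^{k-1-i}.
\end{gather*}
Here $\|\Psi\|+\|\wh\Psi\|+\|P_1\|\lesssim H$ and
$\|P_2\|\lesssim q\varepsilon$, so
$\|\wh\Psi-\Psi\|\lesssim qh\varepsilon\lesssim1$. Also
$P_1D=\wh\Psi-I+hP_1E=\Psi+O(1)$. Since $\bar A=-D/h$,
\begin{equation}\label{eq:DA}
\Delta_A:=(\wh\Psi-\Psi)\bar A=(EP_1+DP_2)D=E\Psi+DP_2D+O(\varepsilon).
\end{equation}
The large factor $P_2$ appears between two copies of $D$. Each copy will
contribute a factor $h$.

\textbf{Step 2: The resolvent.}
Let $V=\wh M_{xx}-(M_q)_{xx}$. By \eqref{eq:split},
\[
VU=U\Delta_A+(U\Delta_A)^\top+\cE_{xx}(U\wh\Psi).
\]
The map $T_q$ commutes with $\mathsf R_\Psi$, $\mathsf R_D$ and transposition.
So \eqref{eq:smooth} and \eqref{eq:DA} give, for symmetric $U$,
\begin{equation}\label{eq:TV}
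\|T_qVU\|_F\lesssim\varepsilon\Bigl(\frac1s+h\Bigr)\|U\|_F
+qh\varepsilon\|UD\|_F+\frac\varepsilon s\|U\Psi\|_F.
\end{equation}
Thus $\|T_qV\|\le C\varepsilon(H+qh)\le1/2$. It follows that $\wh T$ exists and
\[
\wh T-T_q=(I-T_qV)^{-1}T_qVT_q.
\]
Put $\eta=\varepsilon(s^{-1}+h+qh^2)$. Taking $U=T_qY$ in \eqref{eq:TV} and
using \eqref{eq:smooth} again gives $\|\wh T-T_q\|\lesssim\eta$.

\textbf{Step 3: The action blocks.}
Let $\|Y\|_F=1$. The last term of \eqref{eq:split} contributes at most
\[
\varepsilon\|(\wh TY)\wh\Psi\|_F
\lesssim\varepsilon\|(T_qY)\wh\Psi\|_F+\varepsilon H\eta\lesssim\eta
\]
to $\wh T^{ux}Y$ and to $\wh T^{uu}Y$. The rest of $\wh T^{ux}Y-T_q^{ux}Y$ is
the transpose of
\[
\bigl((\wh T-T_q)Y\bigr)\wh\Psi\bar B-h(T_qY)(EP_1+DP_2)\bar B.
\]
We have $\wh\Psi\bar B=B_q+(\wh\Psi-\Psi)\bar B=O(1)$. So this matrix is
$O(\eta+hH\varepsilon/s+qh^2\varepsilon)$. This is $O(\eta)$, because
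$hH\le1+h^2H^2\lesssim1+qh^2$. Hence $\rho(\wh M,M_q)\lesssim\eta$.

\textbf{Step 4: Low order or resolved modes.}
If $h\|A\|\le1/4$, then $\|D\|\le e^{1/4}-1$ and $\|\wh D\|\le1/2$. In this
case, and also if $q\le2$, the matrices $\wh\Psi$ and $P_1$ are bounded and
$\|P_2\|\lesssim\varepsilon$. Then $\|\wh M-M_q\|\lesssim\varepsilon$. Since
$\|T_q\|\lesssim1/s$ and $\|B_q\|\lesssim1$, a Neumann series gives
$\rho(\wh M,M_q)\lesssim\varepsilon/s$.
\end{proof}

\section{Proofs of the Control Guarantees}

\subsection{Lyapunov estimates uniform in the drift}

For stabilizing $K$, the map
$\cL_K^{-1}U=\int_0^\infty e^{tF_K^\top}Ue^{tF_K}dt$ preserves the semidefinite
order. Put $K'=\cG_{M_0}(K)=R^{-1}B^\top\Pi_K$. For any gain $L$, completing
the square gives the classical identity
\begin{equation}\label{eq:square}
\cL_L\Pi_K=Q+L^\top RL+(K-K')^\top R(K-K')-(L-K')^\top R(L-K').
\end{equation}
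The gain $K'$ is stabilizing. Indeed, suppose $F_{K'}x=\lambda x$ with $x\ne0$
and $\re\lambda\ge0$. Testing \eqref{eq:square} with $L=K'$ on $x$ forces
$(K-K')x=0$. Then $F_Kx=\lambda x$, a contradiction. Taking $K=K^\star$ in
\eqref{eq:square} gives, for stabilizing $L$,
\begin{equation}\label{eq:gap}
\Pi_L-\Pi^\star=\cL_L^{-1}\bigl((L-K^\star)^\top R(L-K^\star)\bigr)\succeq0.
\end{equation}

We will also use a continuation principle. If a real matrix has an eigenvalue
on the imaginary axis, its Lyapunov operator is singular on symmetric matrices.
So the Hurwitz property persists along any continuous path on which this
operator is invertible.

Put $\ell_1=2d\ell^3+1$ and
\[
\cS=\{K\text{ stabilizing}:\ \|K\|_F\le\ell_1,\ \cJ(K)\le d\ell\}.
\]
Since $\Pi^\star\preceq\Pi_{K_0}$, this set contains $K_0$ and $K^\star$. Each
$K\in\cS$ has $\tr\Pi_K\le2d\ell$, and therefore $\|K'\|_F\le\ell_1-1$.

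\begin{lemma}\label{lem:lyap}
Let $K\in\cS$. On symmetric matrices,
\begin{equation}\label{eq:equiv}
\|\cL_K^{-1}U\|_F\asymp\|TU\|_F\lesssim\frac{\|U\|_F}s,\qquad
\|(I-\cN_{M_0,K})^{-1}\|\lesssim1.
\end{equation}
If $\|L-K\|_F\le c$, then $L$ is stabilizing and
$\|\Pi_L-\Pi_K\|_F\lesssim\|L-K\|_F$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass}(ii) and Young's inequality,
\[
\cL_KZ\succeq I-\ell Q+K^\top B^\top Z+ZBK\succeq\tfrac12I-C(Q+K^\top RK).
\]
Applying $\cL_K^{-1}$ gives $\cL_K^{-1}I\preceq2Z+2C\Pi_K$. Since $\cL_K^{-1}$
preserves order, $\|\cL_K^{-1}\|\lesssim1$. Now $\cL_K=T^{-1}-\cV_K$, where
$\cV_KU=s_0U-K^\top B^\top U-UBK$ has bounded norm. Therefore
\[
\cL_K^{-1}=(I+\cL_K^{-1}\cV_K)T,\qquad T=(I-T\cV_K)\cL_K^{-1}.
\]
Also $I-\cN_{M_0,K}=\cL_KT$, whose inverse is $I+\cV_K\cL_K^{-1}$. This proves
\eqref{eq:equiv}. Finally, $\|\cL_L-\cL_K\|\lesssim\|L-K\|_F$. A Neumann
series and continuation along the segment from $K$ to $L$ give the last claim.
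\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

By Lemmas~\ref{lem:disc} and~\ref{lem:noise},
\[
\bar\rho:=\rho(\wh M,M_q)+\rho(M_q,M_0)\lesssim\es+\ed
\lesssim\varepsilon_0+h_0.
\]
We may thus assume that $\bar\rho$ and $\es$ are below any prescribed
constant.

\paragraph{Step 1: Well-posedness on $\cS$.}
Let $K\in\cS$ and $M,M'\in\{M_0,M_q,\wh M\}$. By \eqref{eq:Y},
$\|\cN_{M,K}-\cN_{M',K}\|\lesssim\rho(M,M')$. By \eqref{eq:equiv}, each
$I-\cN_{M,K}$ therefore has a bounded inverse. The solutions $Y$ of
\eqref{eq:Y} are bounded and differ by $O(\rho(M,M'))$. Since $T^{uu}=0$, we
have $R+T_M^{uu}Y\succeq R/2$. Hence
\begin{equation}\label{eq:lip}
\|\cG_M(K)-\cG_{M'}(K)\|_F\lesssim\rho(M,M').
\end{equation}
The same argument applies to $M_q$ with $h$ replaced by any $h'\in(0,h]$. So
the Lyapunov operator of $A_q-B_qK-\beta I/2$ is invertible for all such $h'$.
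This matrix tends to $F_K$ as $h'\to0$. By continuation, $K$ is stabilizing
for $(A_q,B_q)$.

\paragraph{Step 2: Global decrease and invariance.}
Let $K\in\cS$, $K'=\cG_{M_0}(K)$ and $U=(K-K')^\top R(K-K')$. Taking $L=K'$
and $L=K^\star$ in \eqref{eq:square} gives
\[
\Pi_K-\Pi_{K'}=\cL_{K'}^{-1}U\succeq0,\qquad
\Pi_K-\Pi^\star\preceq\cL_{K^\star}^{-1}U.
\]
In particular $K'\in\cS$. Applying \eqref{eq:equiv} at $K^\star$ and at $K'$,
\[
\cJ(K)\le\tr\cL_{K^\star}^{-1}U\lesssim\|TU\|_F\lesssim\tr\cL_{K'}^{-1}U
=\cJ(K)-\cJ(K').
\]
Thus $\cJ(K')\le(1-c)\cJ(K)$. By \eqref{eq:lip} and Lemma~\ref{lem:lyap}, the
gain $K^+=\cG_{\wh M}(K)$ is stabilizing, $\|K^+\|_F\le\ell_1$, and
\[
\cJ(K^+)\le(1-c)\cJ(K)+C\bar\rho\le d\ell.
\]
So all iterates lie in $\cS$, which proves (i). Since
$\|K'-K^\star\|_F\lesssim\cJ(K)$, we also obtain
\begin{equation}\label{eq:linear}
\|K_k-K^\star\|_F\lesssim(1-c)^k+\bar\rho.
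\end{equation}

\paragraph{Step 3: The empirical fixed point.}
By \eqref{eq:gap} and \eqref{eq:equiv},
$\cJ(K)\lesssim\|K-K^\star\|_F^2/s$ on $\cS$. This is the first claim of (iv).
With \eqref{eq:lip}, it gives a constant $C_1$ such that
\[
\|\cG_{\wh M}(K)-K^\star\|_F\le C_1\bigl(\|K-K^\star\|_F^2+\bar\rho\bigr)
\qquad(K\in\cS).
\]
For small $\bar\rho$, the closed ball of radius $2C_1\bar\rho$ about $K^\star$
lies in $\cS$ by Lemma~\ref{lem:lyap}, and $\cG_{\wh M}$ maps it continuously
into itself. Brouwer's theorem gives a fixed point $\wh K$ with
$\|\wh K-K^\star\|_F\le2C_1\bar\rho$.

\paragraph{Step 4: Quadratic convergence.}
We use the quadratic identity of \citet[Lemma~5]{YZ}, rederived in the
variables \eqref{eq:Y}. Let $Y$ and $Y^\dagger$ be the solutions for $\wh M$
at $K\in\cS$ and at $\wh K$. Put
$\Theta=\diag(Q,R)+\wh M(\wh TY^\dagger)$ and $E=K-\wh K$. The fixed-point
condition $\Theta_{ux}=\Theta_{uu}\wh K$ gives
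$S_K^\top\Theta S_K=S_{\wh K}^\top\Theta S_{\wh K}+E^\top\Theta_{uu}E$.
Subtracting the two evaluation equations, and then the two greedy equations,
yields
\begin{align*}
(I-\cN_{\wh M,K})(Y-Y^\dagger)&=E^\top\Theta_{uu}E,\\
(R+\wh T^{uu}Y)\bigl(\cG_{\wh M}(K)-\wh K\bigr)
&=\wh T^{ux}(Y-Y^\dagger)-\bigl(\wh T^{uu}(Y-Y^\dagger)\bigr)\wh K.
\end{align*}
Here $\Theta_{uu}=R+\wh T^{uu}Y^\dagger$ is bounded. By
Lemmas~\ref{lem:disc} and~\ref{lem:noise},
$\|\wh T^{ux}\|+\|\wh T^{uu}\|\lesssim1/s+\es$. Therefore
\begin{equation}\label{eq:quad}
\|\cG_{\wh M}(K)-\wh K\|_F\le\alpha\|K-\wh K\|_F^2\quad(K\in\cS),\qquad
\alpha=C\Bigl(\frac1s+\es\Bigr).
\end{equation}
Fix a constant $C_2\ge\max\{1,\alpha\}$. By \eqref{eq:linear} and Step 3, if
$\bar\rho$ is small there is a constant integer $N_0\ge1$ with
$C_2d_{N_0}\le1/2$. Since $d_1\le4\ell_1^2\alpha$, the choice $N_0=1$ works
for large $\beta$. Repeated squaring gives $C_2d_k\le\iota_k$ for $k\ge N_0$.
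Hence $d_N\le\alpha\iota_{N-1}^2=\alpha\iota_N$ for $N>N_0$. For
$1\le N\le N_0$ we have $\iota_N\ge1/2$ and $d_N\le4\ell_1^2\alpha$. Thus
\begin{equation}\label{eq:dN}
d_N\lesssim\alpha\iota_N\lesssim\iota_N/s+\es\qquad(N\ge1).
\end{equation}
Together with Step 3, this proves (ii) and (iii).

\paragraph{Step 5: The cubic cost bound.}
Let $q\ge2$. Let $Y_q$ and $Y_0$ solve \eqref{eq:Y} at $K^\star$ for $M_q$ and
$M_0$, and put $\Lambda=T_q^{ux}Y_q-T^{ux}Y_q$. By Lemma~\ref{lem:disc},
$\|\Lambda\|_F\lesssim\tau$ and $\|\Lambda(sI-A)^{-1}\|_F\lesssim\tau^2$. The
last bound in \eqref{eq:smooth} then gives
\begin{equation}\label{eq:weight}
\|T(P\Lambda)\|_F\lesssim\tau^2\|P\|\qquad(P\in\mathbb R^{d\times m}).
\end{equation}
Subtracting the equations for $Y_q$ and $Y_0$, and using
$I-\cN_{M_0,K^\star}=\cL_{K^\star}T$, we get
\[
T(Y_q-Y_0)=\cL_{K^\star}^{-1}\bigl(s_0(T_q-T)Y_q
-K^{\star\top}\Lambda-\Lambda^\top K^\star\bigr).
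\]
This is $O(\tau^2)$ by \eqref{eq:equiv}, \eqref{eq:second} and
\eqref{eq:weight}. Consequently
\[
\cG_{M_q}(K^\star)-K^\star=R^{-1}\Lambda+R^{-1}B^\top T(Y_q-Y_0)
=R^{-1}\Lambda+O(\tau^2).
\]
By \eqref{eq:lip}, $\cG_{\wh M}(K^\star)-\cG_{M_q}(K^\star)=O(\es)$. By
\eqref{eq:quad} and Step 3,
$\wh K-\cG_{\wh M}(K^\star)=O(\bar\rho^2)=O(\es+\tau^2)$. Combining these
estimates with \eqref{eq:dN},
\[
K_N-K^\star=R^{-1}\Lambda+E',\qquad
\|E'\|_F\lesssim\iota_N/s+\es+\tau^2.
\]
Now \eqref{eq:gap}, \eqref{eq:equiv} and \eqref{eq:weight} with
$P=\Lambda^\top R^{-1}$ give
\[
\cJ(K_N)\le2\tr\cL_{K_N}^{-1}\bigl(\Lambda^\top R^{-1}\Lambda+E'^\top RE'\bigr)
\lesssim\tau^3+\frac{\|E'\|_F^2}s.
\]
Since $\tau\le1$, this proves (iv).\qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Let $p$ be the dimension of $\Phi_i$. The matrix Chernoff inequality
\citep[Theorem~1.1]{Tropp} gives
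\[
\Pr\bigl(\lambda_{\min}(\wh G)\le1/(2\ell)\bigr)\le p\,e^{-n/(8\ell^3)}.
\]
By \eqref{eq:cond}, $n\ge c_1\log(1/\delta)$, so this is at most $\delta/2$
for large $c_1$. Condition on starting pairs with $\wh G\succeq I/(2\ell)$.
For each unit vector $v$, we then have $n^{-1}\sum_i(v^\top z_i)^4\ge1/(2\ell)$.
Since $\|z_i\|^2\le\ell$, it follows that
$n^{-1}\sum_iz_iz_i^\top\succeq I/(2\ell^2)$.

The covariance of $\zeta_i$ has norm at most $e^{2\ell h}\ell^2/h$. So each
entry of $\cE$ and of $\widetilde A-\bar A$ is conditionally a centered
Gaussian variable with variance $O(1/(nh))$. A union bound shows that, with
total probability at least $1-\delta$,
\[
\varepsilon\lesssim\varepsilon_n:=(\nu h)^{-1/2}.
\]
By \eqref{eq:cond}, $\varepsilon_nH\le c_1^{-1/2}$ and
$\varepsilon_nqh\le\nu^{-1/4}\le c_1^{-1/4}$. Hence Theorem~\ref{thm:fixed}
applies when $c_1$ is large. Furthermore,
\[
h\varepsilon_n\lesssim\tau,\qquad
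qh^2\varepsilon_n=\frac{qh^{3/2}}{\sqrt\nu}\le\frac{h^{3/2}}q
\lesssim\tau^{3/2}.
\]
Thus $\es\lesssim\varepsilon_n/s+\tau$, and (iii) gives \eqref{eq:gain}. If
$\beta h\le1$, then $h\varepsilon_n\lesssim\varepsilon_n/s$. In this case, and
also if $q=2$, we have $\es\lesssim\varepsilon_n/s+\tau^{3/2}$, and (iv) gives
\eqref{eq:cost}. Finally, let $h\|A\|\le1/4$ and $q\ge\log(\nu h)$. Then
$\es\lesssim\varepsilon_n/s$ and $\ed\lesssim2^{-q}/s\le\varepsilon_n/s$.
Apply (iii) and the first claim of (iv).\qed

\section{Proof of the Minimax Rates}\label{app:lower}

We prove Theorem~\ref{thm:minimax}. Its hypotheses imply $s\lesssim1/h$.

\paragraph{Step 1: Upper bounds.}
Choose $N=O(\log\log(\nu h))$ with $\iota_N\le(\nu h)^{-1/2}$. For $\kappa>0$,
apply Theorem~\ref{thm:sample} with $q=2$. For $\kappa=0$, the largest $q$
allowed by \eqref{eq:cond} satisfies
\[
q+1>\min\bigl\{\nu^{1/4},\ \exp(\sqrt{\nu h/c_1}-1)\bigr\}.
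\]
For large $c_2$ this gives $q\ge\log(\nu h)\ge2$ and
\[
\tau\lesssim\frac h{\log\nu}+\frac h{\sqrt{\nu h}}
\lesssim\frac h{\log\nu}+\frac1{s\sqrt{\nu h}}.
\]
Theorem~\ref{thm:sample} now gives the bounds on $\cC_0$. Its last assertion
gives those on $\cC_{\rm bd}$, because $h\ell\le1/4$.

\paragraph{Step 2: A solvable family.}
Choose orthonormal state coordinates in which $Q_{12}\ne0$. Then $Q_{11}>0$.
Let $v$ be a unit eigenvector of $R$, with eigenvalue $\varrho$. Consider
\[
A=\diag(-1,A_f),\qquad B=b\,e_1v^\top,\qquad 1\le b\le2,\qquad\|\Gamma\|\le2,
\]
where $A_f$ is normal, and $A_f+A_f^\top$ is diagonal and at most $-2I$. These
systems satisfy Assumption~\ref{ass}(ii) with $K_0=0$ and $Z=I$. They satisfy
part (i) whenever the eigenvalues of $A_f$ lie in $\Sigma_\kappa$.

Write the first rows of $\Pi^\star$ and $Q$ as $(\pi_1,\pi_f)$ and
$(Q_{11},Q_{1f})$. The first row of the Riccati equation reads
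\begin{equation}\label{eq:row}
(2+\beta)\pi_1+\frac{b^2\pi_1^2}\varrho=Q_{11},\qquad
\pi_f=Q_{1f}(\gamma I-A_f)^{-1},\qquad
\gamma:=1+\beta+\frac{b^2\pi_1}\varrho.
\end{equation}
The optimal gain is $K^\star=(b/\varrho)\,v\,(\pi_1,\pi_f)$. Note that $\pi_1$
and $\gamma$ do not depend on $A_f$, and that $\gamma\asymp s$.

\paragraph{Step 3: Reduction to two systems.}
For a stabilizing $K$, put $E=K-K^\star$ and $\Delta=\Pi_K-\Pi^\star$. By
\eqref{eq:gap},
\[
\cL_{K^\star}\Delta=E^\top RE-E^\top B^\top\Delta-\Delta BE
\succeq\tfrac12E^\top RE-2\Delta BR^{-1}B^\top\Delta.
\]
Apply $\cL_{K^\star}^{-1}$, take traces, and use \eqref{eq:equiv}. In our
family $e^{tA}e^{tA^\top}=\diag(e^{2tA_{jj}})$, so
\begin{equation}\label{eq:costlow}
\cJ(K)+\cJ(K)^2\gtrsim\tr T(E^\top E)
=\int_0^\infty e^{-st}\|Ee^{tA}\|_F^2\,dt
=\sum_{j=1}^d\frac{\|Ee_j\|^2}{s-2A_{jj}}.
\end{equation}

Take two systems of the family whose batch laws $\mathbb P,\mathbb P'$ have
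Kullback--Leibler divergence $\mathrm{KL}\le\frac14\log(1/\delta)$. By the
Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsybakov}, every event $F$
satisfies
\[
\mathbb P(F)+\mathbb P'(F^c)\ge\tfrac12e^{-\mathrm{KL}}
\ge\tfrac12\delta^{1/4}>2\delta.
\]
So if no gain has loss at most $x$ for both systems, the minimax loss is at
least $x$. Suppose the two optimal gains differ by at least $c\chi$ in
Frobenius norm, where $\chi\le1$, on a set of columns $j$ for which
$s-2A_{jj}\lesssim\omega$ in both systems. The triangle inequality and
\eqref{eq:costlow} then give
\begin{equation}\label{eq:twopoint}
\text{minimax gain error}\gtrsim\chi,\qquad
\text{minimax excess cost}\gtrsim\chi^2/\omega.
\end{equation}

\paragraph{Step 4: The finite-sample term.}
Take $A=-I$, $\Gamma=I$ and $b\in\{1,1+\eta\}$, with $\eta=c(\nu h)^{-1/2}$.
Both systems lie in $\cC_{\rm bd}$. Their transition covariances agree and are
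$\asymp hI$. Their conditional means differ by $O(\eta h)$. Hence
$\mathrm{KL}\lesssim nh\eta^2=c^2\log(1/\delta)$, which is small enough for
small $c$. By \eqref{eq:row}, with $t=(2+\beta)/b\ge1$,
\[
b\pi_1=\frac{2Q_{11}}{t+\sqrt{t^2+4Q_{11}/\varrho}},\qquad
\frac{d(b\pi_1)}{db}=\frac{\pi_1t}{\sqrt{t^2+4Q_{11}/\varrho}}\asymp\frac1s.
\]
Apply \eqref{eq:twopoint} to the first column, with $\chi=\eta/s$ and
$\omega=s$. This gives the first term of each rate on all three classes.

\paragraph{Step 5: A mode below the noise level.}
Let $b=1$ and $a=3(\log\nu)/h$. Compare
\begin{align*}
A&=-\diag(1,a,1,\dots,1),&\Gamma&=I,\\
A'&=-\diag(1,2a,1,\dots,1),&
\Gamma'&=\diag\Bigl(1,\sqrt{2/(1+e^{-2ah})},1,\dots,1\Bigr).
\end{align*}
Both systems lie in $\cC_0$. Their transition covariances agree, since the
second coordinate has variance $(1-e^{-2ah})/(2a)$ in each. Their conditional
means differ only in that coordinate, by $O(e^{-ah})$. Hence
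\[
\mathrm{KL}\lesssim nae^{-2ah}\le\frac{ne^{-ah}}h
\le\frac{\log(1/\delta)}{\nu h},
\]
which is small enough for large $c_2$. By \eqref{eq:row} and
$\gamma\lesssim a$, the second columns of the optimal gains differ by
\[
\frac{|Q_{12}|}\varrho\,\frac a{(\gamma+a)(\gamma+2a)}\asymp\frac1a.
\]
Apply \eqref{eq:twopoint} with $\chi=1/a$ and $\omega=a$. This gives the lower
bounds $h/\log\nu$ and $(h/\log\nu)^3$ on $\cC_0$.

\paragraph{Step 6: An aliased mode.}
Let $\kappa>0$, $b=1$, $\Gamma=I$ and $a=1+2\pi/(\kappa h)$. Compare
\[
A_f=\diag\left(\begin{pmatrix}-a&\vartheta\\-\vartheta&-a\end{pmatrix},
-I_{d-3}\right),\qquad\vartheta\in\{0,2\pi/h\}.
\]
Both systems lie in $\cC_\kappa$. They have the same $e^{hA}$, the same
$\bar B$ and the same transition covariance, so $\mathrm{KL}=0$. By
\eqref{eq:row}, columns two and three of their optimal gains differ in
Frobenius norm by at least
\begin{equation}\label{eq:alias}
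\frac{|Q_{12}|}\varrho\,
\frac{2\pi/h}{(\gamma+a)\sqrt{(\gamma+a)^2+(2\pi/h)^2}}.
\end{equation}
This is of order $h$, because $\gamma+a\asymp1/h$. Apply \eqref{eq:twopoint}
with $\chi=h$ and $\omega=1/h$ to obtain the lower bounds $h$ and $h^3$ on
$\cC_\kappa$. The larger of two lower bounds is at least half their sum, so
Theorem~\ref{thm:minimax} follows.\qed

\medskip
For Remark~\ref{rem:sector}, take $a=1$ in Step 6. The two batch laws still
coincide, and \eqref{eq:alias} is of order $1/(1+\beta)$.

\end{document}
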